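# Tests versus score-based mechanisms with many decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two decisions, a designer whose agent can falsify his score need not commit to the decision: a well-designed test does as well. We determine how far this extends when the agent's utility from decisions does not depend on his type and the designer's payoff is concave in the decision. We compare tests with falsification-proof mechanisms under arbitrary costs, and with increasing score-based mechanisms in a one-dimensional single-crossing model. In both cases, at designer-preferred equilibria and up to an arbitrarily small loss, tests match commitment once falsification costs are multiplied by an explicit constant $H$. At unchanged costs they secure a share $1/H$ of the gain from commitment. The multiplier is exact for every finite decision set. It is $3/2$ for three equally spaced decisions, $2\ln n+O(1)$ for $n$ equally spaced decisions, and $n-1$ in the worst case. On an interval of decisions it is exactly $2$ under quadratic loss, and of order $\ln\kappa$ when curvature varies by a large factor $\kappa$. No multiplier works without concavity, or against all score-based mechanisms under arbitrary costs.

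**Keywords:** Mechanism design, Falsification, Test design, Commitment, Evidence.

**JEL classification:** C72; D82.

## 1 Introduction

**Tests and commitment.** Those who design scores often do not control how the scores are used. A testing agency reports to colleges, and a credit bureau reports to lenders. Such a designer chooses what is learned about a submitted score, and someone else then takes the decision that is best given that information.

Perez-Richet and Skreta (2024) call this arrangement a *test*. They distinguish it from a *score-based mechanism*, which commits to a decision for each score. They observe that the approval mechanisms they derive under linear and quadratic falsification costs can be run as tests. Many decisions, however, are graded: a college also sets financial aid, and a lender sets a credit limit. We ask how much of the observation survives.

Tests face a difficulty once there are three decisions. A committed designer can give a good score a moderate reward, small enough that faking the score does not pay. An uncommitted decision maker who sees the good score may prefer a large reward. The test must then either dilute the good news or leave more at stake for an agent who falsifies. We measure the resulting loss by how much more costly falsification must be for a test to catch up.

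Section 2 presents the model. The designer's payoff is concave in the decision and does not include the agent's falsification costs. There are two environments. The first has arbitrary costs and soft information, and its benchmark is the best falsification-proof mechanism. The second has ordered types and single-crossing costs, and its benchmark is the best increasing score-based mechanism, which may induce falsification.

In Section 3 we prove that multiplying costs by a constant $H$ makes up for the lack of commitment in both environments. Label decisions $x_0<\dots<x_m$ by the agent's utility. The constant is

$$
H(X)=\max_{1\le j\le m}H_j(X),\qquad H_j(X)=\sum_{k=1}^m\frac{x_k-x_{k-1}}{x_{\max\{j,k\}}-x_{\min\{j,k\}-1}}. \tag{1}
$$

It does not depend on the prior, the cost function or the designer's payoff. The key step reduces any number of types to two.

In Section 4 we show that (1) cannot be lowered for any finite decision set, even with linear costs. With $n$ decisions and unchanged costs, the worst-case share of the commitment gain that tests secure is exactly $1/(n-1)$.

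Section 5 treats an interval of decisions. Under quadratic loss, doubling falsification costs is worth at least as much as commitment, and no smaller factor always suffices. Section 6 shows that neither concavity nor the restriction to our two environments can simply be dropped.

### 1.1 Related literature

**Literature on tests and manipulable scores.** The closest general result is due to Whitmeyer (2020). In signaling games where the receiver has two actions and does not care directly about the message, optimally garbling the message is as good as commitment. The two-decision case of our Proposition 2 is in substance his result. Perez-Richet and Skreta (2022) derive optimal tests for a binary decision.

Frankel and Kartik (2022) show that a committed designer should underuse manipulable data. Ball (2025) compares signaling, intermediated scoring and commitment in a linear-quadratic model. Our contribution is a set of sharp bounds on the gap between tests and commitment that hold for all priors and all concave payoffs.

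**Literature on commitment with evidence.** Glazer and Rubinstein (2006) show that commitment has no value with hard evidence and two decisions. Sher (2011) and Hart, Kremer and Perry (2017) extend this to many decisions under concavity or single-peakedness conditions. Silva (2020) shows that the conclusion can fail with imperfect evidence. We keep concavity and quantify the failure when lying has a finite cost.

**Literature on information design.** The agent's incentives depend on his expected reward given his score. Saeedi and Shourideh (2026) characterize the monotone reward schedules that ratings can generate when the reward is a posterior mean. Doval and Smolin (2024) study interim payoff profiles more generally. Our separation argument is a form of the duality used in that literature. Kolotilin, Corrao and Wolitzky (2025) use duality to study signals that pool pairs of states. Our pairs serve a different purpose, which is to bound a Lipschitz constant.

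Two further ideas are borrowed. Comparing a weak instrument in a better environment with a strong instrument in the original one follows Bulow and Klemperer (1996). Our worst-case examples resemble the equal-revenue contracts of Dütting, Roughgarden and Talgam-Cohen (2019).

## 2 Model

An agent (he) has a type $t\in T$, drawn from $F$, and submits a score $a\in A$. Decisions form a set $X\subset\mathbb R$ that is either finite or a compact interval. We write $I$ for its convex hull.

The agent's payoff is $x-Kc(a,t)$, where $c\ge0$ is the falsification cost and $K>0$ is a multiplier. The designer (she) has a bounded measurable payoff $u(x,t)$. When $X$ is finite, we extend $u(\cdot,t)$ to $I$ linearly between adjacent decisions.

**Assumption 1 (Concavity).** All the functions $u(\cdot,t)$ belong to one of the following families, to which we attach a constant $H$.

| Decisions | Family | $H$ |
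|---|---|---|
| $X=\{x_0<\dots<x_m\}$ | concave functions | $H(X)$, defined in (1) |
| $X$ an interval | strictly concave quadratics | $2$ |
| $X$ an interval | curvature ratio at most $\kappa$ | $3+2\ln\kappa$ |

A function $f$ has *curvature ratio at most* $\kappa\ge1$ if, for some $\lambda>0$, $f+\lambda x^2/2$ is concave and $f+\kappa\lambda x^2/2$ is convex. The number $\lambda$ may depend measurably on the type. ◇

Each family is closed under positive scaling, adding constants, and integrating over a set of types of positive probability. A lottery with mean $r\in I$ gives the designer at most $u(r,t)$. She obtains exactly $u(r,t)$ from $r$ itself or from a lottery over the two adjacent decisions.

**Mechanisms and tests.** A *score-based mechanism* commits to a lottery over decisions for each score. We write $q(a)$ for the mean of that lottery.

A *test* maps each score to a lottery over finitely many messages. A decision maker with payoff $u$ sees only the message and chooses $x$. She and the agent play a Bayes–Nash equilibrium.

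**Definition 1 (Falsification-proof environment).** The set $T$ is finite. A type $t=(\theta,s)$ consists of soft information $\theta$ and a natural score $s$. The set $A$ consists of the natural scores, each of which has positive probability. Costs are arbitrary and possibly infinite, except that $c(s,(\theta,s))=0$.

The *benchmark class* consists of the incentive-compatible direct mechanisms that ask every type to submit his natural score. ◇

**Definition 2 (Ordered environment).** Here $T=A=[\underline t,\bar t]$, the prior is arbitrary, and $u$ has increasing differences in $(x,t)$. The cost satisfies $c(t,t)=0$. On $\{a\ge t\}$ it is continuous and nondecreasing in $a$, and $c(a',t)-c(a,t)$ is nonincreasing in $t$ for $t\le a<a'$.

The *benchmark class* consists of the score-based mechanisms with nondecreasing $q$, together with any best response of the agent. ◇

The ordered environment includes the costs $|a-t|/\gamma$ and $(a-t)^2/\gamma$ of Perez-Richet and Skreta (2024). Its benchmark allows falsification in equilibrium. It does not include mechanisms in which a mediator requests scores at random.

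**Values.** Let $W_0=\max_x\mathbb E\,u(x,t)$ be the payoff without information. We measure gains relative to $W_0$:

- $V^{\rm com}$ is the supremum of the designer's gain over the benchmark class, at $K=1$.
- $V^{\rm test}(K)$ is the supremum of her gain over tests and their equilibria, at multiplier $K$.

## 3 Obedient signals

We first set falsification aside and ask which expected rewards an uncommitted decision maker can deliver.

Consider $N$ groups of types. Let $u_i$ be the integral of $u(\cdot,t)$ over group $i$. An *obedient signal* is a finite list of pairs $(\mu^h,x^h)\in\mathbb R^N_+\times X$ such that

$$
\sum_h\mu_i^h=1\ \text{ for all } i,\qquad x^h\in\arg\max_{x\in X}\sum_i\mu^h_iu_i(x)\ \text{ for all } h.
$$

Here $\mu_i^h$ is the probability that group $i$ generates message $h$. The signal's *rewards* and *value* are

$$
z_i=\sum_h\mu_i^hx^h,\qquad W=\sum_h\sum_i\mu_i^hu_i(x^h).
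$$

The *null signal* has one message and equal rewards. When the groups partition $T$, its value is $W_0$. Randomizing publicly over obedient signals gives an obedient signal, and averages rewards and values.

The constants in Assumption 1 come from an inequality about two types.

**Lemma 1 (Two-type inequality).** Let $g$ and $b$ belong to a family in Assumption 1 with constant $H$. Suppose that

$$
\mu\,[g(x)-x]+\nu\,[b(x)+x]\le0 \tag{2}
$$

whenever $\mu,\nu\ge0$ and $x\in X$ maximizes $\mu g+\nu b$. Then

$$
g(y)+b(y')\le H\,(y-y')^+\qquad\text{for all }y,y'\in I.\qquad\diamond
$$

Think of $g$ and $b$ as the designer's payoffs from a good type and a bad type. Condition (2) implies that no obedient signal yields more than the difference between their rewards. The lemma says that commitment then yields at most $H$ times that difference, when the difference is nonnegative. The proof is in Appendix A.

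**Proposition 1 (Two types suffice).** Let $u_1,\dots,u_N$ belong to a family in Assumption 1, and let $Q\in I^N$. There is an obedient signal with value at least $\sum_iu_i(Q_i)$ whose rewards satisfy

$$
z_i-z_j\le H\,(Q_i-Q_j)^+\qquad\text{for all }i,j. \tag{3}
$$

◇

In words, the signal preserves the weak ranking of rewards and stretches their differences by a factor of at most $H$.

*Proof.* Consider the vectors $(\mu,\,x\mu,\,\sum_i\mu_iu_i(x))$, where $\mu$ is in the unit simplex and $x\in X$ maximizes $\sum_i\mu_iu_i$. Let $\mathcal C$ be the convex cone generated by these vectors and $(0,0,-1)$. The generators form a compact set whose convex hull excludes the origin, so $\mathcal C$ is closed. If $(\mathbf 1,z,w)\in\mathcal C$, then some obedient signal has rewards $z$ and value at least $w$.

Let $Z$ be the set of $z\in I^N$ that satisfy (3), and put $w^*=\sum_iu_i(Q_i)$. Suppose the proposition fails. Then the compact convex set $\{\mathbf 1\}\times Z\times\{w^*\}$ misses $\mathcal C$. Some linear functional

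$$
(\mu,z,w)\mapsto\omega w-\Lambda\cdot z-p\cdot\mu
$$

is therefore nonpositive on $\mathcal C$ and positive on that set.

We have $\omega\ge0$ because $(0,0,-1)\in\mathcal C$. We cannot have $\omega=0$, because the null signal's rewards lie in $Z$. Normalizing $\omega=1$, we obtain

$$
\sum_i\mu_i\,[u_i(x)-p_i-\Lambda_ix]\le0\quad\text{whenever }\mu\ge0\text{ and }x\in\arg\max_X\sum_i\mu_iu_i, \tag{4}
$$

$$
\sum_i[u_i(Q_i)-p_i-\Lambda_iz_i]>0\quad\text{for all }z\in Z. \tag{5}
$$

We construct $z\in Z$ that makes every term of (5) nonpositive. Put $g_i=(u_i-p_i)/\Lambda_i$ when $\Lambda_i>0$, and $b_j=(u_j-p_j)/|\Lambda_j|$ when $\Lambda_j<0$.

Applying (4) to one group at a time gives three facts:

- $g_i\le\max I$ everywhere;
- $-b_j\ge\min I$ everywhere;
- $u_k\le p_k$ everywhere when $\Lambda_k=0$.

Applying (4) to two groups shows that every pair $(g_i,b_j)$ satisfies (2). By Lemma 1,

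$$
g_i(Q_i)-H(Q_i-Q_j)^+\le-b_j(Q_j). \tag{6}
$$

Now use the usual formula for a Lipschitz extension:

$$
z_k=\max\Big\{\min I,\ \max_{i:\Lambda_i>0}\big[g_i(Q_i)-H(Q_i-Q_k)^+\big]\Big\}.
$$

This vector lies in $I^N$. It satisfies (3) because the positive part is subadditive. If $\Lambda_i>0$, then $z_i\ge g_i(Q_i)$. If $\Lambda_j<0$, then $z_j\le-b_j(Q_j)$ by (6). Hence $u_k(Q_k)-p_k\le\Lambda_kz_k$ for every $k$, which contradicts (5). ∎

We now restore the agent's incentives.

**Proposition 2 (Falsification costs replace commitment).** Under Assumption 1, in both environments and for every $K>0$,

$$
V^{\rm test}(K)\ \ge\ \min\{1,K/H\}\;V^{\rm com}.
$$

In particular, $V^{\rm test}(H)\ge V^{\rm com}$ and $V^{\rm test}(1)\ge V^{\rm com}/H$. In the falsification-proof environment, the tests can be chosen to be falsification proof. ◇

*Proof in the falsification-proof environment.* Fix a benchmark mechanism. Types with the same natural score $s$ can imitate each other for free, so they have the same expected reward $Q_s$. Incentive compatibility gives

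$$
Q_a-Q_s\le c(a,(\theta,s)).
$$

Group types by natural score. By concavity, the mechanism's payoff is at most $\sum_su_s(Q_s)$.

Run the signal of Proposition 1 with probability $\min\{1,K/H\}$, and the null signal otherwise. The resulting rewards satisfy

$$
z_a-z_s\le K(Q_a-Q_s)^+\le Kc(a,(\theta,s)).
$$

Use this signal as a test. Submitting the natural score is optimal for the agent, and obedience is optimal for the decision maker. The gain is at least $\min\{1,K/H\}$ times that of the mechanism. ∎

In the ordered environment, changing rewards also changes the scores that types submit. Appendix B constructs the new falsification strategy.

**Remark 1 (Hard evidence).** If costs take only the values $0$ and $\infty$, then $Kc=c$. Proposition 2 then says that tests do as well as falsification-proof mechanisms, however many decisions there are. This agrees with Sher (2011) and Hart, Kremer and Perry (2017), whose conclusions for hard evidence do not even require a test. ◇

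## 4 Finitely many decisions

Our lower bounds use one class of instances.

**Two-type instances.** Types $0$ and $1$ are equally likely, and

$$
c(a,t)=\delta|a-t|,\qquad u(x,t)=t\,g(x)+(1-t)\,b(x),
$$

where $g-b$ is nondecreasing. With $T=A=\{0,1\}$ this is a falsification-proof environment. With $T=A=[0,1]$ it is an ordered environment. Two observations apply to both versions.

First, if $y,y'\in I$ and $y-y'=\delta$, the rule $q(a)=y'+\delta a$ is increasing and falsification proof. Thus

$$
W_0+V^{\rm com}\ge\tfrac12\,[g(y)+b(y')]. \tag{7}
$$

Second, type $0$ can copy the strategy of type $1$ at a cost of at most $K\delta$. In every equilibrium of every test, the expected rewards therefore satisfy

$$
z_1-z_0\le K\delta. \tag{8}
$$

If $(g,b)$ satisfies (2), summing (2) over pairs of a message and a decision gives

$$
W_0+V^{\rm test}(K)\le K\delta/2. \tag{9}
$$

**Proposition 3 (Exact multiplier).** Fix any finite $X$ with at least two elements.

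(i) For every $K<H(X)$, some concave two-type instance has $V^{\rm test}(K)<V^{\rm com}$.

(ii) For every $\varepsilon>0$, some concave two-type instance has $V^{\rm com}>0$ and $V^{\rm test}(1)\le\big(1/H_1(X)+\varepsilon\big)V^{\rm com}$. ◇

The proof is in Appendix C. With Proposition 2, it shows that $H(X)$ is the smallest multiplier that always makes up for commitment.

**Corollary 1.** Consider concave problems with $n\ge2$ decisions, in either environment.

(i) Over all decision sets, the smallest multiplier that always suffices is $n-1$. The infimum of $V^{\rm test}(1)/V^{\rm com}$ over problems with $V^{\rm com}>0$ is $1/(n-1)$.

(ii) With equally spaced decisions, the smallest multiplier is $3/2$, $2$ and $7/3$ for $n=3,4,5$, and is $2\ln n+O(1)$ in general. The infimum of the ratio is of order $1/\ln n$, and equals $2/3$ for $n=3$. ◇

*Proof.* Each term in (1) is at most one, so $H(X)\le m=n-1$. If $x_k=R^k$ and $R\to\infty$, then $H_1(X)\to m$. With equal spacing,

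$$
H_j(X)=\sum_{k=1}^{j}\frac1k+\sum_{k=1}^{m-j+1}\frac1k-1.
$$

The claims now follow from Propositions 2 and 3. ∎

**Remark 2 (Densities).** The gaps in Proposition 3 do not depend on atoms. Take full-support densities on $[0,1]$ that converge weakly to the two-point prior. The payoffs without information and from the rule in (7) converge.

Under any test, rewards differ by at most $K\delta$ across types. Every weak limit of equilibrium distributions of $(t,x)$ is therefore obedient and satisfies (8). Its payoff obeys the bound in (9), so the strict gaps persist for densities close enough to the two-point prior. ◇

### 4.1 Illustrative example: admission with financial aid

A college can reject a student, admit him, or admit him with aid. The student values these decisions at $0$, $1$ and $2$. Take $\delta=1$ and $L\ge3$, with the following payoffs for the college.

| | Reject | Admit | Admit with aid |
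|---|---|---|---|
| Strong student ($g$) | $0$ | $3$ | $4$ |
| Weak student ($b$) | $0$ | $-L$ | $-2L$ |

Here $W_0=0$. A committed college can admit the strong student without aid and reject the weak one. Nobody falsifies, and the college gains $3/2$. An uncommitted college that learned the student was strong would add aid.

**Revealing test.** Revealing the type yields $2$, but the reward difference is $2$.

**Diluted test.** Pass every strong student and a fraction $1/L$ of weak students. The college is then just willing to withhold aid after a pass. This yields $1$, with a reward difference of $1-1/L$.

An even mixture of these tests yields $3/2$, with a reward difference below $3/2$. It matches the committed rule once falsification is 50% more costly.

No test does much better. Consider a message that strong and weak students generate with probabilities $\mu$ and $\nu$. Admission without aid requires $\mu\le L\nu$. Checking the three decisions gives

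$$
\mu g(x)+\nu b(x)\le\frac{2L}{L-1}\,(\mu-\nu)\,x .
$$

By (8), $V^{\rm test}(K)\le KL/(L-1)$. As $L$ grows, the multiplier needed tends to $3/2$, and the share secured at $K=1$ tends to $2/3$.

## 5 An interval of decisions

The constant $H(X)$ diverges as an equally spaced grid becomes finer. On an interval, the multiplier is governed instead by how much the curvature of the designer's payoff varies.

### 5.1 Quadratic loss

Take the two-type instance with

$$
X=[-1,1],\qquad g(x)=2x-x^2,\qquad b(x)=-2x-x^2,\qquad 0<\delta\le2.
$$

Then $W_0=0$. An obedient decision is $x=(\mu-\nu)/(\mu+\nu)$, so $\mu g(x)+\nu b(x)=(\mu-\nu)x$. Condition (2) holds, and (9) gives $V^{\rm test}(K)\le K\delta/2$.

Using $y=-y'=\delta/2$ in (7) gives $V^{\rm com}\ge\delta-\delta^2/4$. Letting $\delta\to0$ and combining with Proposition 2 yields the following.

**Proposition 4 (Doubling costs).** Under quadratic loss, in both environments,

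$$
V^{\rm test}(2)\ge V^{\rm com}\qquad\text{and}\qquad V^{\rm test}(1)\ge\tfrac12V^{\rm com}.
$$

Neither constant can be improved. ◇

### 5.2 Bounded curvature

Let $\kappa\ge3$ and $X=[1-\kappa,\kappa-1]$. Define

$$
\psi(x)=(1+|x|)\ln(1+|x|)-|x|,\qquad g(x)=x\ln\kappa-\psi(x),\qquad b(x)=-x\ln\kappa-\psi(x).
$$

Since $\psi''(x)=1/(1+|x|)$, the curvature ratio is $\kappa$. Again $W_0=0$.

An obedient decision satisfies $(\mu+\nu)\psi'(x)=(\mu-\nu)\ln\kappa$, including at the endpoints of $X$. Hence

$$
\mu g(x)+\nu b(x)=(\mu+\nu)\big(|x|-\ln(1+|x|)\big),\qquad(\mu-\nu)x=(\mu+\nu)\frac{|x|\ln(1+|x|)}{\ln\kappa}.
$$

Considering $|x|\le\sqrt\kappa$ and $|x|>\sqrt\kappa$ separately, we get

$$
\mu g(x)+\nu b(x)\le(\mu+\nu)\sqrt\kappa+2(\mu-\nu)x.
$$

Set $\delta=2\sqrt\kappa$. Summing over messages and using (8) gives $V^{\rm test}(K)\le\sqrt\kappa\,(1+2K)$.

For commitment, use $y=-y'=\sqrt\kappa$ in (7). Since $\psi(x)\le x\psi'(x)$,

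$$
V^{\rm com}\ge\sqrt\kappa\,\big(\ln\kappa-\ln(1+\sqrt\kappa)\big)>\sqrt\kappa\,\big(\tfrac12\ln\kappa-1\big).
$$

Tests therefore fall short whenever $K\le\frac14\ln\kappa-1$. Proposition 2 supplies the upper bound in the next statement.

**Proposition 5 (Curvature).** Let $\kappa\ge3$. In either environment, the smallest multiplier that suffices for all problems with curvature ratio at most $\kappa$ lies between $\frac14\ln\kappa-1$ and $3+2\ln\kappa$. ◇

## 6 Limits of the comparison

**Proposition 6 (No general multiplier).** Let $X=\{0,1,2\}$.

(i) Without concavity, for every $K$ the ratio $V^{\rm test}(K)/V^{\rm com}$ can be arbitrarily small in a two-type instance.

(ii) With concave payoffs and arbitrary costs, a score-based mechanism can have a positive gain although $V^{\rm test}(K)=0$ for all $K\ge1$. ◇

*Proof.* We list payoffs in the order of the decisions. In both examples $W_0=0$.

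(i) Take $g=(-1,0,3)$ and $b=(-1,0,-3)$. At score $a$, let the mechanism choose decision $1$ with probability $1-a$, and otherwise choose $0$ or $2$ with equal probability. The mean reward is constant, so nobody falsifies. The gain is $1/2$.

Under a test, decision $0$ is strictly dominated and is never taken. The gain is then $\frac32(z_1-z_0)\le\frac32K\delta$. Let $\delta\to0$.

(ii) Two equally likely types have the same natural score, with payoffs $g=(0,2,1)$ and $b=(0,-2,-4)$. There is one other score. It costs the good type $3/2$ and the bad type $3$. A mechanism that assigns decision $2$ to this score and $0$ to the natural score separates the types and gains $1/2$.

Under a test, decision $2$ is strictly dominated and is never taken. For $K\ge1$, falsifying in equilibrium would give a negative payoff, while not falsifying gives at least zero. Both types therefore submit the same score, and the test is uninformative. ∎

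## A Proof of Lemma 1

Write $G(x)=g(x)-x$, $B(x)=b(x)+x$ and $w^-=\max\{-w,0\}$. Let $e$ and $e'$ be the smallest maximizers of $g$ and $b$; both lie in $X$. Taking $(\mu,\nu)=(1,0)$, $(0,1)$ and $(1,1)$ in (2) gives

$$
G(e)\le0,\qquad B(e')\le0,\qquad g+b\le0\ \text{ on }I.
$$

The hypotheses are preserved by the *reflection* that replaces $(X,g(x),b(x))$ with $(-X,b(-x),g(-x))$.

**The case $y\le y'$.** If $e\le e'$, then $g(y)+b(y')\le e-e'\le0$.

If $e>e'$, there is $\xi\in[0,1]$ such that $(1-\xi)y+\xi e=(1-\xi)y'+\xi e'$. Call this point $x$. Concavity gives $g(x)\ge g(y)$ and $b(x)\ge b(y')$. Hence $g(y)+b(y')\le g(x)+b(x)\le0$.

**The case $y>y'$.** Suppose that $g(y)+b(y')-H(y-y')$ has a positive maximum on $\{y'\le y\}$, and let $(y,y')$ attain it. By the first case, $D=y-y'>0$. We have

$$
G(y)+B(y')>(H-1)D. \tag{10}
$$

The constraint $y'\le y$ is slack. By concavity, $y$ maximizes $g(x)-Hx$ on $I$, and $y'$ maximizes $b(x)+Hx$ on $I$. When $X$ is finite, we take the largest such $y$ and the smallest such $y'$, so that both lie in $X$.

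Let $\alpha$ and $-\beta$ be the right derivatives of $g$ and $b$. Then $\alpha\ge H$ to the left of $y$, so $e\ge y$. Also, $\beta$ is nondecreasing and is at least $H$ to the right of $y'$. Define

$$
d(x)=x-y'+B(y')^-/H.
$$

Take $x\in X$ with $y\le x<e$, so that $\alpha(x)>0$. The concave function $\beta(x)g+\alpha(x)b$ has right derivative zero at $x$, so $x$ maximizes it. By (2), $\beta(x)G(x)\le-\alpha(x)B(x)$. Moreover,

$$
-B(x)\le B(y')^-+\beta(x)(x-y')\le\beta(x)\,d(x).
$$

Therefore

$$
G(x)\le\alpha(x)\,d(x)\qquad\text{for }x\in X,\ y\le x<e. \tag{11}
$$

We now reach a contradiction for each family.

**Finite $X$.** Write $\Delta_i=x_i-x_{i-1}$, $y=x_k$ and $y'=x_l$, with $l<k$. For $y\le x_{i-1}<e$, inequality (11) gives

$$
G(x_i)=G(x_{i-1})+(\alpha(x_{i-1})-1)\Delta_i\ \ge\ G(x_{i-1})\frac{d(x_i)}{d(x_{i-1})}-\Delta_i.
$$

Divide by $d(x_i)$, sum these inequalities from $y$ up to $e$, and use $G(e)\le0$ and $d(x_i)\ge x_i-x_l$. We obtain

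$$
G(y)\le R^+\Big(D+\frac{B(y')^-}{H}\Big),\qquad R^+=\sum_{i>k}\frac{\Delta_i}{x_i-x_l}.
$$

By reflection,

$$
B(y')\le R^-\Big(D+\frac{G(y)^-}{H}\Big),\qquad R^-=\sum_{i\le l}\frac{\Delta_i}{x_k-x_{i-1}}.
$$

Since $l\le k-1$, we have $R^++R^-\le H_k(X)-1\le H-1$.

If $G(y)$ and $B(y')$ are both nonnegative, adding the two bounds contradicts (10). If $B(y')<0$, the first bound gives $G(y)\le(H-1)D-B(y')$, which also contradicts (10). The case $G(y)<0$ is symmetric.

**Quadratic loss.** Here $g'(y)\ge2$. Also $g'(e)\ge0$, because $e\ge y>\min I$. Thus

$$
g(e)-g(y)=\tfrac12\big(g'(y)+g'(e)\big)(e-y)\ge e-y.
$$

It follows that $G(y)\le G(e)\le0$. By reflection, $B(y')\le0$. This contradicts (10).

**Bounded curvature.** Put $\eta=1+\ln\kappa$, so that $H=1+2\eta$. By reflection we may assume $G(y)\ge B(y')$. Then (10) gives

$$
G(y)>\eta D+B(y')^-\ge\eta\,d(y).
$$

Let $\lambda$ be the curvature constant of $g$, and put $r^*=2\eta/(\kappa\lambda)$. Since $G'(y)\ge2\eta$, every $r\in[0,r^*]$ with $y+r\in I$ satisfies

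$$
G(y+r)\ge G(y)+2\eta r-\kappa\lambda r^2/2>\eta\,d(y+r)>0.
$$

As $G(e)\le0$, this implies $e>y+r^*$.

Next, $\alpha(x)\ge\lambda(e-x)$ on $[y,e)$. Hence

$$
0>G(e)-G(y)\ge\lambda(e-y)^2/2-(e-y),
$$

so $e-y<2/\lambda$.

Finally, (11) gives $(G/d)'\ge-1/d$ on $[y,e)$. Integrating from $y+r^*$ to $e$,

$$
0\ge\frac{G(e)}{d(e)}>\eta-\ln\frac{d(e)}{d(y+r^*)}\ge\eta-\ln\frac{e-y}{r^*}>\eta-\ln\frac\kappa\eta\ge1,
$$

a contradiction. ∎

## B Proof of Proposition 2 in the ordered environment

Fix a benchmark mechanism with nondecreasing mean $q$, and a best response of the agent.

**Step 1: Monotone scores.** Let $c^+(a,t)=c(\max\{a,t\},t)$. This function is continuous, nondecreasing in $a$, and at most $c$.

It also has decreasing differences. To see this, take $a<a'$ and $t<t'$. If $a'\le t'$, the cost difference for $t'$ is zero. Otherwise, with $a''=\max\{a,t'\}$,

$$
c^+(a',t')-c^+(a,t')=c(a',t')-c(a'',t')\le c(a',t)-c(a'',t)\le c^+(a',t)-c^+(a,t).
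$$

Because $q$ is nondecreasing, replacing $c$ with $c^+$ does not change any type's maximal payoff. By continuity of $c^+$, neither does replacing $q$ with its right-continuous version. The original choices remain optimal and keep their rewards. We make both replacements.

Each type's set of best responses is now nonempty and compact, and $q$ is continuous on it. Let $a(t)$ be the largest best response among those that maximize $u(q(a),t)$.

The function $a(\cdot)$ is nondecreasing. Suppose instead that $t<t'$ and $a(t)>a(t')$. Decreasing differences imply that both scores are best responses for both types. The designer weakly prefers the higher score at $t$, and hence at $t'$ by increasing differences. This contradicts the definition of $a(t')$.

Thus $Q(t)=q(a(t))$ is nondecreasing, and the mechanism's payoff is at most $\mathbb E\,u(Q(t),t)$.

**Step 2: Finitely many groups.** Take nested finite grids that contain $\bar t$, whose union is dense and contains every discontinuity point of $Q$. Round each type up to the next grid point. The rounded rewards converge pointwise to $Q$, so the designer's payoffs converge by bounded convergence. It therefore suffices to treat one rounded schedule.

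Delete the grid points whose cells have probability zero, and extend the last remaining cell to $\bar t$. We obtain points $t_1<\dots<t_N$ and consecutive cells $C_1,\dots,C_N$ of positive probability. For $i<N$, the right endpoint of $C_i$ is $t_i$. Put

$$
a_i=a(t_i),\qquad Q_i=Q(t_i),\qquad u_i=\int_{C_i}u(\cdot,t)\,dF(t).
$$

Since type $t_i$ weakly prefers $a_i$ to $a_{i+1}$,

$$
0\le Q_{i+1}-Q_i\le c^+(a_{i+1},t_i)-c^+(a_i,t_i). \tag{12}
$$

**Step 3: A signal that treats equal rewards equally.** Cells with the same reward may submit the same score. We therefore need them to generate the same distribution of messages.

Maximize $\sum_iu_i(r_i)$ over the vectors $r\in I^N$ that satisfy $0\le r_{i+1}-r_i\le Q_{i+1}-Q_i$ for all $i$. Among the maximizers, choose one with the smallest $r_N-r_1$. Call $i$ a *cut* if $r_i<r_{i+1}$.

At a cut $i$, let $y=(r_i+r_{i+1})/2$. We claim that every maximizer of $U=\sum_{j>i}u_j$ exceeds $y$. Otherwise $U$ is nonincreasing to the right of $y$. Lower every $r_j$ with $j>i$ by $r_{i+1}-y$. The new vector is feasible, and by concavity the objective changes by at least $U(y)-U(r_{i+1})\ge0$. This contradicts the choice of $r$.

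Symmetrically, every maximizer of $\sum_{j\le i}u_j$ is below $y$. So revealing only the side of the cut is an obedient signal whose rewards rise strictly at $i$ and are constant elsewhere.

Merge cells with equal $r_i$ and apply Proposition 1 to the merged groups. This gives a signal $\pi$ with value at least $\sum_iu_i(r_i)\ge\sum_iu_i(Q_i)$. Its reward increments lie in $[0,H(r_{i+1}-r_i)]$.

Let $\pi'$ mix the null signal with the signals that reveal the cuts, using small positive weights on the latter. If the weights are small enough, its increment at each cut lies in $(0,H(r_{i+1}-r_i)]$.

Run $(1-\varepsilon)\pi+\varepsilon\pi'$ with probability $\min\{1,K/H\}$, and the null signal otherwise. The resulting signal has three properties:

- Its rewards satisfy $0\le z_{i+1}-z_i\le K(Q_{i+1}-Q_i)$.
- Cells with equal rewards generate the same distribution of messages.
- Its gain is at least $\min\{1,K/H\}\big(\sum_iu_i(Q_i)-W_0\big)-O(\varepsilon)$.

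**Step 4: The test.** We define nondecreasing thresholds $\hat a_i\le a_i$, starting from $\hat a_1=\underline t$.

If $z_{i+1}=z_i$, put $\hat a_{i+1}=\hat a_i$. Otherwise choose $\hat a_{i+1}\in(\hat a_i,a_{i+1}]$ such that

$$
K\big[c^+(\hat a_{i+1},t_i)-c^+(\hat a_i,t_i)\big]=z_{i+1}-z_i. \tag{13}
$$

Such a point exists by the intermediate value theorem, using (12) and $\hat a_i\le a_i$. It satisfies $\hat a_{i+1}>t_i$, because $c^+(\hat a_{i+1},t_i)>0$. Equation (13) holds in both cases.

At score $a$, let the test use the message distribution of cell $i(a)=\max\{i:\hat a_i\le a\}$.

Put $v_j(t)=z_j-Kc^+(\hat a_j,t)$. The difference $v_{j+1}(t)-v_j(t)$ is nondecreasing in $t$ and vanishes at $t_j$. So for $t\in C_i$, the index $j=i$ maximizes $v_j(t)$. Under the true cost $Kc$, any score $a$ gives type $t$ at most $v_{i(a)}(t)\le v_i(t)$.

Type $t\in C_i$ obtains exactly $v_i(t)$ by submitting $\max\{\hat a_i,t\}$. Indeed, the first threshold after $\hat a_i$ that carries a higher reward exceeds both $\hat a_i$ and $t_i$. His score therefore has reward $z_i$ and generates the message distribution of cell $i$.

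The test thus induces the signal of Step 3, and obedience is optimal for the decision maker. Letting $\varepsilon\to0$, refining the grid, and taking the supremum over benchmark mechanisms proves the result. ∎

## C Proof of Proposition 3

Fix $j\in\{1,\dots,m\}$ and $\xi\in(0,1)$. Write $\Delta_i=x_i-x_{i-1}$ and set $\delta=\Delta_j$. Define

$$
R_k=\sum_{i>k}\frac{\Delta_i}{x_i-x_{j-1}}\quad(k\ge j),\qquad S_k=\sum_{i\le k}\frac{\Delta_i}{x_j-x_{i-1}}\quad(k\le j-1).
$$

Then $H_j(X)=1+R_j+S_{j-1}$.

**Payoffs.** As before, write $G(x)=g(x)-x$ and $B(x)=b(x)+x$. Set

$$
G(x_k)=\xi R_k\,(x_k-x_{j-1})\quad(k\ge j),\qquad B(x_k)=\xi S_k\,(x_j-x_k)\quad(k\le j-1).
$$

Give $g$ slope $L$ to the left of $x_j$, and give $b$ slope $-L$ to the right of $x_{j-1}$. Taking differences shows that the remaining slopes are

$$
1-\xi+\xi R_k\ \text{ for } g \text{ on }[x_k,x_{k+1}],\ k\ge j,
$$

$$
-(1-\xi+\xi S_k)\ \text{ for } b \text{ on }[x_{k-1},x_k],\ k\le j-1.
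$$

The sequence $R_k$ decreases and the sequence $S_k$ increases. For $L\ge H_j(X)$, both payoffs are therefore concave, $g$ is increasing and $b$ is decreasing.

**Condition (2) holds for large $L$.** Consider $x_k$ with $k\ge j$. For large $L$,

$$
B(x_k)=B(x_{j-1})-(L-1)(x_k-x_{j-1})<0.
$$

If $k=m$, then $G(x_m)=0$ and (2) holds.

If $k<m$, optimality of $x_k$ requires $\mu(1-\xi+\xi R_k)\le\nu L$. Hence

$$
\mu G(x_k)+\nu B(x_k)\le\mu\Big[G(x_k)+(1-\xi+\xi R_k)\frac{B(x_k)}{L}\Big].
$$

As $L\to\infty$, the bracket converges to $-(1-\xi)(x_k-x_{j-1})<0$.

Decisions $x_k$ with $k\le j-1$ are handled by reflection. There are finitely many decisions, so one sufficiently large $L$ works for all of them.

**Comparison.** Apply (9), and apply (7) with $y=x_j$ and $y'=x_{j-1}$. We obtain

$$
W_0+V^{\rm test}(K)\le\frac{K\delta}{2},\qquad W_0+V^{\rm com}\ge\frac\delta2\Big[1+\xi\big(H_j(X)-1\big)\Big]. \tag{14}
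$$

For part (i), choose $j$ with $H_j(X)=H(X)$ and take $\xi$ close to one.

For part (ii), take $j=1$ and change the slope of $g$ on $[x_0,x_1]$ from $L$ to $1+\xi R_1$, keeping $g(x_1)$ fixed. The function $g$ remains concave. Now $G(x_0)=B(x_0)=0$, so (2) holds at $x_0$. The verification at the other decisions is unchanged, so (14) still holds.

For large $L$, the decision $x_0$ is optimal under the prior, and thus $W_0=0$. By (14), $V^{\rm com}>0$ and

$$
\frac{V^{\rm test}(1)}{V^{\rm com}}\le\frac1{1+\xi\,(H_1(X)-1)}.
$$

Letting $\xi\to1$ completes the proof. ∎
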